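\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{defn}{Definition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{lem}{Lemma}[section]

\newcommand{\E}{\mathsf E}
\newcommand{\HH}{\mathcal H}
\newcommand{\X}{\mathcal X}
\newcommand{\TT}{\mathcal T}

\begin{document}

\title{Minimax linear extrapolation of processes with periodically correlated increments of unknown order and step}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A linear functional of the next $N+1$ periods of a continuous time process is to be estimated linearly from the past. Suppose that the increments of order $d$ and step $\tau T$ are periodically correlated, have a spectral density, and have power at most $P$ per period. The minimax mean square error is then the value $P\nu_{d,\tau}^2$ found by Luz and Moklyachuk, and the minimax estimate depends on $d$ and $\tau$. We determine how close one linear estimate can come to all these values. Given numbers $L_{d,\tau}\ge1$, nondecreasing in both indices, we ask for the error bound $C^2L_{d,\tau}^{2d}P\nu_{d,\tau}^2$ for all $d$ and $\tau$. If $\sum_{d,\tau}1/L_{d,\tau}=\infty$, this is impossible for every nonzero functional and every $C$. Otherwise it is possible, and the logarithm of the best constant for the given horizon is of order $(\sum_d\min(d,N+1)/L_{d,1})^{1/2}$, up to a term bounded in $N$. For the orders $d\le D$ and the steps $\tau\le M$, the worst loss in mean square error is $M^{2D}$, up to a factor exponential in $D$.
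\end{abstract}

\textbf{Keywords}: Periodically Correlated Increments, Minimax-Robust Estimate, Lower Bound, Hankel Operator, Diophantine Approximation

\vspace{2ex}
\textbf{AMS 2010 subject classifications.} Primary: 60G25, 60G35, Secondary: 62M20, 30H10, 47B35, 11J83

\section*{Introduction}

This article concerns the prediction of a process $\xi(t)$, $t\in\mathbb R$, whose increments $\xi^{(d)}(t,\tau T)$ of order $d$ and step $\tau T$ are periodically correlated with period $T$ in the sense of Gladyshev \cite{Glad}. The period is known. The spectral density is unknown, and so is the pair $(d,\tau)$ for which the increments are small.

Grenander \cite{Gren} treated prediction under a power constraint as a game whose value is the top eigenvalue of an operator built from the functional. Kassam and Poor \cite{KP} survey the robust methods that followed. Dubovets'ka and Moklyachuk \cite{DM} studied the game for periodically correlated processes. Luz and Moklyachuk \cite[Theorem 2.1]{LM} carried it over to periodically correlated increments and obtained the value $P\nu_{d,\tau}^2$, where $P$ bounds the power of the increments. Their later articles \cite{LM2,LM3,LM4} treat interpolation, prediction and filtering in noise. In these works the order and the step are given in advance.

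A process with periodically correlated increments of one order and step also has such increments of all higher orders and all multiple steps. Thus \cite{LM} offers many error bounds for the same process, each attained by its own estimate. When the spectral density is known, the optimal estimate satisfies all of them. It is natural to try to improve the minimax theorem in the same way, by finding one estimate that nearly satisfies all the bounds and does not use the density.

In analytic terms, one has to solve many weighted Nehari problems with one function. For two weights whose ratio has its logarithm in BMO, this is possible with a bounded loss, by the interpolation theory of weighted Hardy spaces due to Cwikel, McCarthy and Wolff \cite{CMW} and to Kislyakov and Xu \cite{KX}; see also Rutsky \cite{Rut}. We know of no earlier result that finds the loss for a growing or infinite family of orders and steps. Ing, Lin and Yu \cite{ILY} select a predictor from the data in autoregressions with or without a unit root. Such procedures are nonlinear, and our lower bounds do not apply to them.

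We consider the functionals $A_{NT}\xi=\int_0^{(N+1)T}a(t)\xi(t)dt$, linear estimates, and increments that have a spectral density. We allow the bound for the pair $(d,\tau)$ to be exceeded by the factor $C^2L_{d,\tau}^{2d}$, where $L_{d,\tau}\ge1$ is nondecreasing in both indices. The answer is governed by two series,
\begin{equation}\label{series}
S=\sum_{d,\tau\ge1}\frac1{L_{d,\tau}},\qquad
S_N=\sum_{d\ge1}\frac{\min(d,N+1)}{L_{d,1}}.
\end{equation}
If $S=\infty$, no nonzero functional has such an estimate. If $S<\infty$, every functional has one, and the best constant $C_N$ for the horizon $N$ satisfies
\[
\tfrac1{20}\sqrt{S_N}-O(1)\le\log C_N\le192\sqrt{S_N}+O(1),\qquad N\to\infty.
\]
The condition $S<\infty$ joins Khinchin's condition in $\tau$ to the Denjoy--Carleman condition in $d$. A constant independent of the horizon exists exactly when, in addition, $\sum_d d/L_{d,1}<\infty$.

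In Section 1 we translate error bounds into inequalities on the unit circle. The lower bounds are proved in subsection 2.1. In subsection 2.2 we show how to combine several estimates into one, and in subsection 2.3 we prove the matching upper bound and state the main theorem. Section 3 treats arbitrary finite sets of steps and, for a fixed order, losses that are not monotone in the step.

\section{Processes with periodically correlated increments and linear estimates}

Let $\HH=L_2([0,T);\mathbb C)$, with the norm $\|\cdot\|$ and the bilinear form $x\cdot y=\int_0^Tx(u)y(u)du$. For a function or process $\xi$ on the line, put $\xi_j(u)=\xi(u+jT)$, $u\in[0,T)$.

We denote by $m$ the normalized Lebesgue measure on the unit circle, by $\omega_p$ the harmonic measure at a point $p$ of the disc, and by $\omega_p[g]$ the integral of $g$ against it. For $z=e^{2\pi i\alpha}$ put $x_\tau=x_\tau(\alpha)=\operatorname{dist}(\tau\alpha,\mathbb Z)$, so that
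\begin{equation}\label{dist}
4x_\tau\le|1-z^\tau|\le2\pi x_\tau .
\end{equation}
Every $\Psi$ in the Hardy space $H^2(\HH)$ satisfies
\begin{equation}\label{jensen}
\log\|\Psi(p)\|\le\omega_p[\log\|\Psi\|],
\end{equation}
so $\log\|\Psi\|$ is integrable unless $\Psi=0$. We also use Smirnov's theorem: if $W$ is outer and $\Psi/W$ is essentially bounded on the circle, then $\Psi/W\in H^\infty(\HH)$.

\begin{defn}
For integers $d,\tau\ge1$, the class $\X_{d,\tau}$ consists of the complex mean square continuous processes $\xi$ for which
\[
\xi^{(d)}(t,\tau T)=\sum_{l=0}^d(-1)^l\binom dl\xi(t-l\tau T)
\]
is a centred periodically correlated process with period $T$, and the stationary $\HH$-valued sequence $\xi^{(d)}_j=\xi^{(d)}(\cdot+jT,\tau T)$ has a spectral density $f$. The power of the increments per period is
\[
P_{d,\tau}(\xi)=\int_0^T\E|\xi^{(d)}(t,\tau T)|^2dt=\int\operatorname{Tr}f\,dm .
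\]
\end{defn}

The power per period is the quantity that normalizes the class $\mathbf Y_R$ and the least favourable sequences in \cite{LM}. We use it throughout, rather than a pointwise bound on the variance.

Fix a nonzero $a\in L_2([0,(N+1)T))$. Then $A_{NT}\xi=\sum_{j=0}^Na_j\cdot\xi_j$, and we put $A(z)=\sum_{j=0}^Na_jz^{-j-1}$.

\begin{defn}
The linear estimate with kernel $h\in L_2((-\infty,0))$ is the Abel sum of $\int_{-\infty}^0h(t)\xi(t)dt$, that is,
\[
\widehat A\xi=\operatorname*{l.i.m.}_{r\uparrow1}\widehat A_r\xi,\qquad
\widehat A_r\xi=\sum_{k\ge0}r^kh_{-k-1}\cdot\xi_{-k-1}.
\]
Its error is $\Delta(\xi,\widehat A)=\E|A_{NT}\xi-\widehat A\xi|^2$, or $+\infty$ if the limit does not exist. Its error characteristic is $\Phi(z)=A(z)-\sum_{k\ge0}h_{-k-1}z^k$.
\end{defn}

This definition does not involve $d$ or $\tau$. The series for $\widehat A_r\xi$ converges on every class $\X_{d,\tau}$, since $\E\|\xi_j\|^2$ grows at most polynomially there. The error characteristics are exactly the elements of $A+H^2(\HH)$.

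\begin{lem}\label{risk}
Let $0\le\rho<\infty$. The bound $\Delta(\xi,\widehat A)\le\rho^2P_{d,\tau}(\xi)$ holds for all $\xi\in\X_{d,\tau}$ if and only if $\|\Phi(z)\|\le\rho|1-z^\tau|^d$ almost everywhere on the circle.
\end{lem}

\begin{proof}
Write $\chi(z)=(1-z^\tau)^d$. Take a measurable subset $I$ of the circle and a continuous $g$ with compact support in $(0,T)$ and $\|g\|=1$. Put $\xi_j=g\int z^{-j}dZ(z)$, where $Z$ is a centred orthogonal random measure with $\E|dZ|^2=\mathbf 1_I\,dm$. Then $\xi\in\X_{d,\tau}$ and
\[
\Delta(\xi,\widehat A)=\int_I|\Phi\cdot g|^2dm,\qquad P_{d,\tau}(\xi)=\int_I|\chi|^2dm .
\]
Necessity follows by varying $I$ and taking $g$ in a countable dense subset of the unit sphere.

Conversely, let $\|\Phi\|\le\rho|\chi|$. By Smirnov's theorem, $\Psi=z^{N+1}\Phi$ equals $\chi G$, where $G$ is analytic and $\|G\|\le\rho$ in the disc. For $F=\sum F_kz^k$ analytic near the closed disc, put $[F,\xi]=\sum_kF_k\cdot\xi_{N-k}$. Then $[\chi F,\xi]=[F,\xi^{(d)}]$, and in mean square
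\[
A_{NT}\xi-\widehat A_r\xi=r^{-N-1}[\Psi(r\,\cdot),\xi]+o(1).
\]
Divide with remainder: $\Psi(rz)=\chi(z)G_r(z)+\Theta_r(z)$, where $\Theta_r$ is a polynomial of degree less than $\tau d$.

If $\zeta^\tau=1$, then $\|\Psi(z)\|=O(|z-\zeta|^d)$ in the disc. Cauchy's inequalities give $\|\Psi^{(k)}(r\zeta)\|=O((1-r)^{d-k})$ for $k<d$. These derivatives determine $\Theta_r$, so $\Theta_r\to0$. They also give
\[
\|\Psi(rz)\|+\|\Theta_r(z)\|=O\big((|z-\zeta|+1-r)^d\big),\qquad|z|<1/r .
\]
Hence $G_r$ is bounded, uniformly as $r\uparrow1$, outside the discs $|z-\zeta|<(1-r)/2$. By the maximum principle it is uniformly bounded inside them too. Moreover, $G_r\to G$ almost everywhere on the circle.

Since $\E|[F,\xi^{(d)}]|^2\le\int\|F\|^2\operatorname{Tr}f\,dm$, dominated convergence shows that $[G_r,\xi^{(d)}]$ converges in mean square. The second moment of the limit is at most $\rho^2P_{d,\tau}(\xi)$.
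\end{proof}

We recall the theorem of Nehari \cite{Neh} in the vector form of Page \cite{Page}. Let $c(z)=\sum_{j=0}^Nc_jz^{-j-1}$ with $c_j\in\HH$. Let $\Gamma_c:\ell_2\to\ell_2(\HH)$ have the matrix $(c_{p+s})_{p,s\ge0}$, where $c_j=0$ for $j>N$. Then
\begin{equation}\label{nehari}
\min_{G\in H^\infty(\HH)}\operatorname{ess\,sup}\|c-G\|=\|\Gamma_c\|=\sup_F\Big|\sum_jc_j\cdot F_j\Big|,
\end{equation}
where $F=\sum F_jz^j$ runs over the $\HH$-valued polynomials with $\int\|F\|dm\le1$.

\begin{cor}\label{dual}
Let $w\ge0$ be bounded with $\log w$ integrable, and let $W$ be the outer function of modulus $w$. Let $c$ be the principal part of $A/W$ at the origin. Then \eqref{nehari} is the least $\rho$ for which some error characteristic satisfies $\|\Phi\|\le\rho w$ almost everywhere.
\end{cor}

Indeed, by Smirnov's theorem these characteristics are exactly the functions $W(c-G)$ with $G\in H^\infty(\HH)$ and $\|c-G\|\le\rho$.

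For $W=(1-z^\tau)^d$ the principal part has the coefficients
\[
b_j=\sum_{l\ge0}\binom{l+d-1}{l}a_{j+\tau l}.
\]
Put $\nu_{d,\tau}=\|\Gamma_b\|$. The operator $\Gamma_b\Gamma_b^*$ is the operator $Q_N$ of \cite[Theorem 2.1]{LM}. Lemma \ref{risk} and Corollary \ref{dual} recover the value given there:
\begin{equation}\label{value}
\min_{\widehat A}\ \sup\{\Delta(\xi,\widehat A):\xi\in\X_{d,\tau},\ P_{d,\tau}(\xi)\le P\}=P\nu_{d,\tau}^2 .
\end{equation}
We denote by $\Phi_{d,\tau}$ the characteristic of a minimax estimate, so that $\|\Phi_{d,\tau}\|\le\nu_{d,\tau}|1-z^\tau|^d$. If $a_{N'}$ is the last nonzero block of $a$, then
\begin{equation}\label{nubounds}
\|a_{N'}\|\le\nu_{d,\tau}\le\sum_j\|b_j\|\le\binom{N+d}{d}\sum_j\|a_j\|\le2^{N+d}\sum_j\|a_j\| .
\end{equation}

For example, if $N=0$, then $\nu_{d,\tau}=\|a_0\|$ and $\Phi_{d,\tau}=a_0z^{-1}(1-z^\tau)^d$. By Lemma \ref{risk}, the greatest error of this estimate becomes infinite when $d$ is replaced by $d+1$, or $\tau$ by $2\tau$.

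\section{Extrapolation problem for increments of unknown order and step}

In this section the numbers $L_{d,\tau}\in[1,\infty]$ are nondecreasing in $d$ and in $\tau$, and $L_{1,1}<\infty$. An infinite value means that nothing is required for that pair. The sums $S$ and $S_N$ are defined in \eqref{series}.

\begin{defn}
An estimate $\widehat A$ is called $L$-minimax with constant $C$ if
\begin{equation}\label{oracle}
\Delta(\xi,\widehat A)\le C^2L_{d,\tau}^{2d}\,\nu_{d,\tau}^2\,P_{d,\tau}(\xi),\qquad\xi\in\X_{d,\tau},
\end{equation}
for all pairs with $L_{d,\tau}<\infty$. We denote by $C_N$ the infimum of those $C$ for which every nonzero functional $A_{NT}\xi$ has such an estimate.
\end{defn}

By Lemma \ref{risk}, condition \eqref{oracle} means that for all these pairs
\begin{equation}\label{oracle2}
\|\Phi(z)\|\le CL_{d,\tau}^d\,\nu_{d,\tau}|1-z^\tau|^d\quad\text{almost everywhere.}
\end{equation}

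\subsection{Lower bounds for the mean square error}

We need a quantitative form of Khinchin's theorem. Its proof is the classical second moment argument of Duffin and Schaeffer \cite{DS}.

\begin{lem}\label{khin}
If $1/2\ge\eta_1\ge\eta_2\ge\dots\ge0$, then
\[
m\{x_\tau<\eta_\tau\text{ for some }\tau\}\ge\tfrac19\min\Big(1,\sum_\tau\eta_\tau\Big).
\]
\end{lem}

\begin{proof}
Let $U_q\subset\mathbb R/\mathbb Z$ be the union of the open arcs of radius $\eta_q/q$ about the reduced fractions with denominator $q$. Then $U_q\subset\{x_q<\eta_q\}$ and $m(U_q)=2\eta_q\varphi(q)/q$, where $\varphi$ is Euler's function. We have
\[
\sum_{q\le X}\frac{\varphi(q)}q\ge X\Big(1-\sum_{p\text{ prime}}p^{-2}\Big)\ge\frac X2
\]
for every integer $X\ge1$. Partial summation gives $\sum_{q\le X}m(U_q)\ge\Sigma:=\sum_{q\le X}\eta_q$.

Let $q<r$. The differences $k/q-l/r$ modulo $1$ run over the multiples of $1/\operatorname{lcm}(q,r)$, each taken $\gcd(q,r)$ times. Arcs of $U_q$ and $U_r$ can meet only if their centres are at a nonzero distance less than $2\eta_q/q$. There are at most $4\eta_qr$ such pairs, so $m(U_q\cap U_r)\le8\eta_q\eta_r$. The Cauchy--Schwarz inequality for $\sum_{q\le X}\mathbf 1_{U_q}$ now gives $m(\bigcup U_q)\ge\Sigma/(1+8\Sigma)$. Let $X\to\infty$.
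\end{proof}

\begin{lem}\label{low1}
If some nonzero functional has an $L$-minimax estimate with a finite constant, then $S<\infty$.
\end{lem}

\begin{proof}
By \eqref{dist}, \eqref{nubounds} and \eqref{oracle2}, $\|\Phi\|$ is at most a constant multiple of $w=\inf_{d,\tau}(4\pi L_{d,\tau}x_\tau)^d$. Since $z^{N+1}\Phi$ is a nonzero element of $H^2(\HH)$, the function $\log^+(1/w)$ is integrable. For every $d$ and $s>0$, Lemma \ref{khin} gives
\[
m\{w<e^{-s}\}\ge\frac19\min\Big(1,\frac{e^{-s/d}}{4\pi}\sum_\tau\frac1{L_{d,\tau}}\Big).
\]
Letting $s\to\infty$ shows that the sum over $\tau$ is finite for each $d$. Taking $s=d$ and using $\sum_dm\{w<e^{-d}\}<\infty$, we obtain $S<\infty$.
\end{proof}

A second obstruction appears at long horizons. It is already present for the step $\tau=1$ and for the integral of the first increment over one distant period.

\begin{lem}\label{low2}
Let $S<\infty$ and $N\ge1$. If the functional
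\[
A_{NT}\xi=T^{-1/2}\int_{NT}^{(N+1)T}\big(\xi(t)-\xi(t-T)\big)dt
\]
has an $L$-minimax estimate with constant $C$, then
\[
\log(4CL_{1,1})\ge\big(\sqrt{S_N}-S\big)/20 .
\]
\end{lem}

\begin{proof}
Write $n=N+1$, $L_d=L_{d,1}$ and $\ell=\log(4CL_1)$. By \eqref{value} we have $CL_1\ge1$, so $\ell>1$. Let $g\in\HH$ be the constant $T^{-1/2}$. Then $A(z)=z^{-n}(1-z)g$. Summing the coefficients of the principal part of $z^{-n}(1-z)^{-j}$ gives $\nu_{j+1,1}\le\binom{N+j}{j}$ for $j\ge0$.

The scalar function $\Psi=z^n(\Phi\cdot g)/(1-z)$ equals $1+O(z^n)$ at the origin. By \eqref{oracle2}, on the circle
\begin{equation}\label{psi}
|\Psi(z)|\le CL_{j+1}^{j+1}\binom{N+j}{j}|1-z|^j,\qquad j\ge0 .
\end{equation}
The case $j=0$ and Smirnov's theorem give $|\Psi|\le CL_1$ in the disc. The Schwarz lemma then gives $|\Psi(z)-1|\le2CL_1|z|^n$. Hence $|\Psi(r)|\ge1/2$ at $r=e^{-\ell/n}$.

Put $\phi=\log(CL_1/|\Psi|)\ge0$ and $\delta=1-r\le\ell/n$. By \eqref{jensen}, $\omega_r[\phi]\le\ell$. On the arc $z=e^{i\theta}$, $|\theta|\le\delta$, we have $d\omega_r\ge d\theta/(4\pi\delta)$. Therefore
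\begin{equation}\label{phi}
\int_{-\delta}^{\delta}\phi(e^{i\theta})d\theta\le4\pi\delta\ell .
\end{equation}
For $j\ge1$ we have $\binom{N+j}{j}\le(2en/\min(j,n))^j$. So \eqref{psi} gives $\phi(e^{i\theta})\ge j$ for almost all $|\theta|\le y_j$, where
\[
y_j=\frac{\min(j,n)}{2e^2nL_{j+1}}\Big(\frac{L_1}{L_{j+1}}\Big)^{1/j}.
\]
If $y_j\ge\delta$, then \eqref{phi} forces $j\le2\pi\ell$. Since $\phi\ge\sum_{j\ge1}\mathbf 1\{\phi\ge j\}$, a second use of \eqref{phi} yields
\[
\sum_{j>2\pi\ell}y_j\le2\pi\delta\ell\le2\pi\ell^2/n .
\]
Considering the cases $L_{j+1}\le2^jL_1$ and $L_{j+1}>2^jL_1$ separately, we find
\[
\frac{\min(j+1,n)}{L_{j+1}}\le8e^2ny_j+\frac{2j\,2^{-j}}{L_1},\qquad j\ge1 .
\]
The terms of $S_N$ with $d=j+1\le1+2\pi\ell$ sum to at most $(1+2\pi\ell)S$, and $1/L_1\le S$. Altogether,
\[
S_N\le16\pi e^2\ell^2+(5+2\pi\ell)S\le(20\ell+S)^2 .\qedhere
\]
\end{proof}

\subsection{Combination of several estimates}

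The next lemma says that it suffices to find a good estimate separately for each point of the disc. It is a statement of corona type \cite{Car}. Independence of the number of functions goes back to Uchiyama's version of the corona theorem \cite{Uch}. The use of Brownian stopping times in such problems is due to Varopoulos \cite{Var}, and the last step below is a standard device from Garsia \cite{Gar}. We give a full proof because we need the hypothesis only on a smaller disc.

\begin{lem}\label{glue}
Let $\{\Phi_i\}$ be a finite family of error characteristics for $A_{NT}\xi$. Let $w\ge0$ be bounded with $\log w$ integrable, and put
\[
u_i(p)=\omega_p\big[\log^+(\|\Phi_i\|/w)\big].
\]
Suppose that $B>0$, $0<r<1$, $r^{-N}\le e^B$, and $\min_iu_i(p)\le B$ whenever $|p|\le r$. Then some error characteristic satisfies $\|\Phi\|\le17e^{3B}w$ almost everywhere.
\end{lem}

\begin{proof}
Let $W$ be outer with modulus $w$, and let $F$ be a polynomial with $\int\|F\|dm\le1$. By Corollary \ref{dual}, it suffices to show that the residue $\varrho$ of $A\cdot F/W$ at the origin satisfies $|\varrho|\le17e^{3B}$. By \eqref{jensen}, in the disc
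\begin{equation}\label{inside}
\|z^{N+1}\Phi_i\|\le e^{u_i}|W|,\qquad\|\Phi_i-\Phi_k\|\le2e^{u_i+u_k}|W| .
\end{equation}
The functions $z\Phi_i\cdot F/W$ have a common principal part $\Pi$ at the origin. Thus $Y_i=z\Phi_i\cdot F/W-\Pi$ is analytic in the disc, and $Y_i(0)=\varrho$.

Let $Z_t$ be planar Brownian motion started at $0$, and let $\vartheta$ be its exit time from $\{|z|<r\}$. Put $\sigma_0=0$. If $\sigma_j<\vartheta$, let $i_j$ be the first index with $u_{i_j}(Z_{\sigma_j})\le B$, and put
\[
\sigma_{j+1}=\vartheta\wedge\inf\{t>\sigma_j:u_{i_j}(Z_t)\ge2B\}.
\]
Each $u_i$ is nonnegative and harmonic. So, given the past up to $\sigma_j<\vartheta$, the event $\sigma_{j+1}<\vartheta$ has probability at most $1/2$. Consequently $J=\max\{j:\sigma_j<\vartheta\}$ satisfies
\begin{equation}\label{geom}
\E(J-k+1\mid\mathcal F_{\sigma_k})\le2\quad\text{on }\{J\ge k\}.
\end{equation}

Consider the identity
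\[
Y_{i_J}(Z_\vartheta)-\varrho=\sum_{j=0}^J\big(Y_{i_j}(Z_{\sigma_{j+1}})-Y_{i_j}(Z_{\sigma_j})\big)+\sum_{j=1}^J(Y_{i_j}-Y_{i_{j-1}})(Z_{\sigma_j}).
\]
The $Y_i$ are bounded on $\{|z|\le r\}$ and $\E J<\infty$, so the first sum has mean zero by optional stopping. Also $\E\Pi(Z_\vartheta)=0$, because $Z_\vartheta$ is uniform on its circle. At $Z_\vartheta$ we have $u_{i_J}\le2B$. At $Z_{\sigma_j}$, $1\le j\le J$, we have $u_{i_j}+u_{i_{j-1}}\le3B$. Hence \eqref{inside} gives
\begin{equation}\label{res}
|\varrho|\le r^{-N}e^{2B}\,\E\|F(Z_\vartheta)\|+2e^{3B}\,\E\sum_{j=1}^J\|F(Z_{\sigma_j})\| .
\end{equation}
The first term is at most $e^{3B}$.

For the second term, put $F_0^*=0$ and $F_k^*=\max_{1\le j\le k}\|F(Z_{\sigma_j})\|$ for $1\le k\le J$. By \eqref{geom},
\[
\E\sum_{j=1}^JF_j^*=\E\sum_{k=1}^J(F_k^*-F_{k-1}^*)(J-k+1)\le2\,\E\sup_{t\le\vartheta}\|F(Z_t)\|\le8 .
\]
The last step is Doob's $L_2$ inequality for the submartingale $\|F(Z_{t\wedge\vartheta})\|^{1/2}$. Substitution into \eqref{res} completes the proof.
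\end{proof}

\subsection{Upper bound and the order of the best constant}

To verify the hypothesis of Lemma \ref{glue}, we must control the small values of $|1-z^\tau|$ on every arc. The spacing of rational numbers does this for all roots of unity in the arc except one. The exceptional root accounts for the series $S_N$.

We shall use the following elementary bound. If $c_d\ge0$ and $c_d\le2c_j$ whenever $d/2\le j\le d$, then
\begin{equation}\label{carleman}
\int_0^\infty\sup_dc_de^{-s/d}\,ds=\int_0^\infty\sup_d\,d\log^+\frac{c_d}y\,dy\le4\sum_jc_j .
\end{equation}
The two integrals are the area of the same plane region. The inequality follows from $d\log^+(c_d/y)\le2\sum_{d/2\le j\le d}\log^+(2c_j/y)$.

\begin{lem}\label{up}
If $S<\infty$, every nonzero functional $A_{NT}\xi$ has an $L$-minimax estimate with constant $17e^{3B}$, where $B=64\sqrt{S_N}+768S$.
\end{lem}

\begin{proof}
The set of $\Phi\in A+H^2(\HH)$ that satisfy \eqref{oracle2} for one pair is bounded, closed and convex, hence weakly compact. It therefore suffices to satisfy \eqref{oracle2} for an arbitrary finite set $\mathcal I$ of pairs with $L_{d,\tau}<\infty$. We apply Lemma \ref{glue} to the characteristics $\Phi_{d,\tau}$, $(d,\tau)\in\mathcal I$, and to
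\[
w=\min_{\mathcal I}L_{d,\tau}^d\,\nu_{d,\tau}|1-z^\tau|^d .
\]
Put
\[
n=N+1,\qquad R=8\sqrt{S_N},\qquad r=e^{-R/n},\qquad k_d=1+\frac{\min(d,n)}R .
\]
Then $r^{-N}\le e^R\le e^B$.

Fix $p=(1-\delta)e^{2\pi i\alpha_0}$ with $0\le1-\delta\le r$, so that $\delta\ge R/(n+R)$. On the interval $|\alpha-\alpha_0|\le1/2$, the Poisson kernel satisfies
\begin{equation}\label{poisson}
\frac{d\omega_p}{d\alpha}\le\frac{2\delta}{\max(\delta,|\alpha-\alpha_0|)^2}=\int_\delta^\infty\frac{4\delta}{t^3}\mathbf 1_{I_t}(\alpha)\,dt,
\end{equation}
where $I_t=[\alpha_0-t,\alpha_0+t]$. Define
\[
\beta_{d,\tau}=\min\big(1,\ x_\tau(\alpha_0)+k_d\tau\delta\big),\qquad
\mu=\min_{\mathcal I}\nu_{d,\tau}(2\pi\beta_{d,\tau})^d .
\]

\emph{Step 1: a pair $(d,\tau)$ attaining $\mu$ satisfies}
\begin{equation}\label{step1}
\omega_p\big[\log^+(\|\Phi_{d,\tau}\|/\mu)\big]\le4R .
\end{equation}
By \eqref{dist}, $\|\Phi_{d,\tau}\|/\mu\le(x_\tau/\beta_{d,\tau})^d$. If $d\ge n$, then $k_d\delta\ge1$, so $\beta_{d,\tau}=1$ and the integral vanishes. If $d<n$, we use
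\[
x_\tau(\alpha)\le\beta_{d,\tau}\max\Big(1,\frac{|\alpha-\alpha_0|}{k_d\delta}\Big).
\]
By \eqref{poisson}, $\omega_p\{|\alpha-\alpha_0|>y\delta\}\le4/y$ for $y\ge1$. So the integral is at most $4d/k_d\le4R$.

\emph{Step 2: the small values of $w$.} For $s>0$ put
\[
\psi_\tau(s)=\sup_d\frac{e^{-s/d}}{L_{d,\tau}},\qquad
\psi^*(s)=\sup_d\frac{k_de^{-s/d}}{L_{d,1}} .
\]
We claim that
\begin{equation}\label{step2}
\omega_p\{w<\mu e^{-s}\}\le64\psi^*(s)+128\sum_\tau\psi_\tau(s).
\end{equation}
We may assume $\psi^*\le1/8$, since otherwise the claim is trivial. Regard $w$ as a periodic function of $\alpha\in\mathbb R$. Let $t\ge\delta$, $\alpha\in I_t$ and $w(\alpha)<\mu e^{-s}$. By \eqref{dist} and the definition of $\mu$, some pair satisfies
\[
x_\tau(\alpha)<2\varepsilon\beta_{d,\tau},\qquad\varepsilon=e^{-s/d}/L_{d,\tau}.
\]
Here $\varepsilon\le\psi_\tau$ and $\varepsilon\le k_d\varepsilon\le\psi^*$. From $\beta_{d,\tau}\le1$ we get $x_\tau(\alpha)\le2\psi_\tau$. From $\beta_{d,\tau}\le x_\tau(\alpha)+2k_d\tau t$ we get $x_\tau(\alpha)\le8\psi^*\tau t$.

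The sequence $\psi_q/q$ is nonincreasing. Hence $\alpha$ lies within distance
\[
\min(8\psi^*t,\ 2\psi_q/q)
\]
of a reduced fraction with some denominator $q$ dividing $\tau$. This fraction belongs to $I_{2t}$.

List the rational numbers in $I_{2t}$ by nondecreasing denominators $q_0\le q_1\le\dots$. The first $l+1$ of them are at least $q_l^{-2}$ apart, so $l\le4tq_l^2$. Thus at most $4tX^2$ indices $l\ge1$ have $q_l\le X$. Partial summation gives
\[
\sum_{l\ge1}\frac{\psi_{q_l}}{q_l}\le4t\sum_{q\ge1}(2q-1)\frac{\psi_q}q\le8t\sum_q\psi_q .
\]
Use the radius $8\psi^*t$ for the fraction with index $0$, and the radius $2\psi_q/q$ for all the others. It follows that $I_t\cap\{w<\mu e^{-s}\}$ has length at most $t(16\psi^*+32\sum_q\psi_q)$. Integration in \eqref{poisson} proves \eqref{step2}.

\emph{Step 3: conclusion.} The sequences $c_d=1/L_{d,\tau}$ and $c_d=k_d/L_{d,1}$ satisfy the hypothesis of \eqref{carleman}. Integrating \eqref{step2} over $s$ therefore gives
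\[
\omega_p[\log^+(\mu/w)]\le256(S+S_N/R)+512S .
\]
Together with \eqref{step1}, this shows that the pair attaining $\mu$ satisfies
\[
\omega_p\big[\log^+(\|\Phi_{d,\tau}\|/w)\big]\le4R+256S_N/R+768S=B .
\]
Lemma \ref{glue} now applies.
\end{proof}

Lemmas \ref{low1}, \ref{low2} and \ref{up} together prove the main result.

\begin{thm}\label{main}
Let $L_{d,\tau}\in[1,\infty]$ be nondecreasing in both indices, with $L_{1,1}<\infty$.

1. If $S=\infty$, then no nonzero functional $A_{NT}\xi$ has a linear estimate satisfying \eqref{oracle}, whatever the constant $C$.

2. If $S<\infty$, then for every $N\ge1$
\[
\frac{\sqrt{S_N}-S}{20}-\log(4L_{1,1})\ \le\ \log C_N\ \le\ 192\sqrt{S_N}+2304S+\log17 .
\]

3. One constant serves all functionals and all horizons if and only if
\[
\sum_{d,\tau}\frac1{L_{d,\tau}}+\sum_d\frac d{L_{d,1}}<\infty .
\]
\end{thm}

Part 3 follows from the first two parts, because $S_N$ increases to $\sum_dd/L_{d,1}$. Evaluating the two series for powers gives the following regimes.

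\begin{cor}
Let $L_{d,\tau}=d^\kappa\tau^\gamma$ with $\kappa,\gamma\ge0$. If $\kappa\le1$ or $\gamma\le1$, no nonzero functional has an $L$-minimax estimate. If $\gamma>1$, then as $N\to\infty$
\[
\log C_N\asymp N^{1-\kappa/2}\quad(1<\kappa<2),\qquad
\log C_N\asymp\sqrt{\log N}\quad(\kappa=2),
\]
and $C_N$ is bounded for $\kappa>2$.
\end{cor}

\section{Minimax extrapolation for general sets of steps}

\subsection{Finite sets of orders and steps}

Let $\TT$ be any set of $M$ positive integers. Denote by $K(D,\TT)$ the infimum of those $K$ for which every nonzero functional $A_{NT}\xi$, of any horizon, has a linear estimate with
\[
\Delta(\xi,\widehat A)\le K^2\nu_{d,\tau}^2P_{d,\tau}(\xi),\qquad\xi\in\X_{d,\tau},\quad1\le d\le D,\quad\tau\in\TT .
\]
Put
\[
G(\TT)=\sum_{\sigma,\tau\in\TT}\frac{\gcd(\sigma,\tau)}{\max(\sigma,\tau)} .
\]
The bound of Dyer and Harman \cite{DH} for the larger sum $\sum\gcd(\sigma,\tau)/\sqrt{\sigma\tau}$ implies that $G(\TT)=O_\varepsilon(M^{1+\varepsilon})$ for every $\varepsilon>0$, uniformly in $\TT$.

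\begin{thm}
For all $D\ge1$ and all sets $\TT$ of $M$ steps,
\[
\Big(\frac{M^2}{2\pi e\,G(\TT)}\Big)^D\le K(D,\TT)\le17\,(e^{12}M)^D .
\]
In particular, $K(D,\TT)^{1/D}=M^{1+o(1)}$ as $M\to\infty$, uniformly in $D$ and $\TT$. For $\TT=\{1,\dots,M\}$ we also have $K(D,\TT)\ge(M/2\pi)^D$.
\end{thm}

\begin{proof}
We begin with the upper bound. An analytic function $g$ with positive real part satisfies Kolmogorov's inequality $\omega_p\{|g|\ge y\}\le2|g(p)|/y$. Indeed, $\operatorname{Re}\,g/(g+y)$ is bounded, nonnegative and harmonic, and it is at least $1/2$ where $|g|\ge y$. Apply this to $(1-z^\tau)^{\pm1}$. For $X_\tau=|1-z^\tau|/|1-p^\tau|$ we obtain
\[
\omega_p\{X_\tau\ge y\}\le2/y,\qquad
\omega_p\Big\{\max_{\tau\in\TT}(MX_\tau)^{-1}\ge y\Big\}\le2/y .
\]
Let $w=\min M^d\nu_{d,\tau}|1-z^\tau|^d$ and $\mu=\min\nu_{d,\tau}|1-p^\tau|^d$, the minima being taken over $d\le D$ and $\tau\in\TT$. For a pair attaining $\mu$,
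\[
\log^+\frac{\|\Phi_{d,\tau}\|}{w}\le\log^+\frac{\|\Phi_{d,\tau}\|}{\mu}+\log^+\frac\mu w
\le D\log^+X_\tau+D\log^+\max_{\sigma\in\TT}\frac1{MX_\sigma}.
\]
The integral of the right side against $\omega_p$ is at most $4D$. Lemma \ref{glue}, with $B=4D$ and $r$ close to $1$, gives the upper bound.

For the lower bounds take $N=0$, so that all $\nu_{d,\tau}$ equal $\|a_0\|$. Lemma \ref{risk} and \eqref{jensen}, applied to $z\Phi$ at the origin, give
\begin{equation}\label{onestep}
K(D,\TT)^{-1/D}\le2\pi\exp\int\log\min_{\tau\in\TT}x_\tau\,dm .
\end{equation}
For $\TT=\{1,\dots,M\}$, Dirichlet's theorem gives $\min x_\tau\le1/M$, which proves the last assertion.

For general $\TT$, let $0<\delta\le1/2$ and $\Lambda(\alpha)=(1-x_1(\alpha)/\delta)_+$. Its Fourier coefficients $\lambda_k$ lie in $[0,\delta]$, and $\lambda_0=\delta$. For $q=\max(\sigma,\tau)/\gcd(\sigma,\tau)$, the covariance of $\Lambda(\sigma\alpha)$ and $\Lambda(\tau\alpha)$ under $m$ is at most
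\[
\delta\sum_{l\ne0}\lambda_{lq}=\delta\Big(\frac1q\sum_{k=1}^q\Lambda(k/q)-\delta\Big)\le\frac\delta q .
\]
Thus $\sum_{\tau\in\TT}\Lambda(\tau\alpha)$ has mean $M\delta$ and variance at most $\delta G(\TT)$. Chebyshev's inequality gives
\[
m\{\min x_\tau\ge\delta\}\le\frac{G(\TT)}{M^2\delta},
\]
which also holds trivially for $\delta>1/2$. Hence the integral in \eqref{onestep} is at most $1+\log(G(\TT)/M^2)$.
\end{proof}

\subsection{Losses that are not monotone in the step}

Without monotonicity, the criterion depends on divisibility among the steps. We use Catlin's conjecture, proved by Koukoulopoulos and Maynard \cite[Theorem 2]{KM}. It states that if $\psi\ge0$ and $\sum_q\varphi(q)\sup_{\tau:\,q\mid\tau}\psi(\tau)/\tau=\infty$, then for almost every $\alpha$ the inequality $x_\tau(\alpha)\le\psi(\tau)$ holds for infinitely many $\tau$.

\begin{thm}
Fix an order $d$, a nonzero functional $A_{NT}\xi$, and arbitrary numbers $L_\tau\in[1,\infty]$, not all infinite. A linear estimate satisfying \eqref{oracle} for this $d$ and all $\tau$, with $L_{d,\tau}=L_\tau$ and some finite $C$, exists if and only if
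\begin{equation}\label{catlin}
\sum_{q\ge1}\varphi(q)\sup_{\tau:\,q\mid\tau}\frac1{\tau L_\tau}<\infty .
\end{equation}
\end{thm}

\begin{proof}
By \eqref{nubounds}, the numbers $\nu_{d,\tau}$ lie between two positive constants. By Lemma \ref{risk}, Corollary \ref{dual} and \eqref{jensen}, the estimate exists exactly when the bounded function $v=\inf_\tau L_\tau x_\tau$ has an integrable logarithm.

The set $\{v<\varepsilon\}$ is covered by the arcs of radius $\varepsilon\sup_{\tau:\,q\mid\tau}(\tau L_\tau)^{-1}$ about the reduced fractions with denominator $q$, $q\ge1$. Under \eqref{catlin} its measure is $O(\varepsilon)$, so $\log v$ is integrable. If \eqref{catlin} fails, the cited theorem with $\psi(\tau)=\varepsilon/L_\tau$ gives $v\le\varepsilon$ almost everywhere, for every $\varepsilon>0$.
\end{proof}

The construction of Duffin and Schaeffer \cite{DS} now shows that monotonicity in $\tau$ cannot be dropped from Theorem \ref{main}. Take only the order $d=1$. Choose integers $n_k$, $k\ge1$, with $\sum_{\tau\mid n_k}\tau\ge2^kn_k$, and put
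\[
\frac1{L_\tau}=\sum_{k:\,\tau\mid n_k}\frac{2^{-k}\tau}{n_k}.
\]
Then $\sum_\tau1/L_\tau=\infty$, while the sum in \eqref{catlin} is at most $1$.

\section{Conclusions}

We have studied how far the minimax theorem for periodically correlated increments extends when the order and the step are unknown. The results concern linear estimates of functionals with a finite horizon, under constraints on the power per period of increments that have a spectral density.

For monotone losses $L_{d,\tau}^{2d}$, one estimate serves all orders and steps exactly when $\sum1/L_{d,\tau}$ converges. The logarithm of the best constant then has order $\sqrt{S_N}$, up to a bounded term. For a finite family, the loss is bounded independently of the horizon and of the sizes of the steps, and its exponent is determined by the number of steps and the highest order. The numerical constants in these bounds have not been optimized.

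\end{document}
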